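\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kp}{\widehat{k}^{+}}

\begin{document}

\title{A Logarithmic Boundary for Selecting Mildly Explosive Models with Stationary Ergodic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which mildly explosive roots $\rho_n=1+c_n/n$ can be consistently distinguished from a unit root in a first-order autoregression started at zero. By the results of Tao and Yu (2017), all of them can when the errors are a short-memory linear process with iid innovations. We show that no method extends this to uncorrelated innovations. Consider stationary ergodic errors whose partial sums $S_n$ satisfy $ES_n^2=O(n^{2H})$, with $0<H<1$, and $P(S_n=0)\to0$. A rule that is consistent for all such errors exists if and only if $\liminf c_n/\log n\ge H$. The impossibility holds for sub-Gaussian errors with a known spectral density and a law that does not change with $n$. For $H=1/2$, white noise suffices. In that case BIC and HQIC, with the fitted root restricted to be at least one, are consistent over the class exactly when $n/\rho_n^{2n}\to0$, so they reach the boundary to first order. If $P(S_n=0)\to0$ is replaced by $P(S_1=0)=0$, and $c_n/\log n\to\gamma<\infty$ with $\gamma+1/2$ not an integer, their worst limiting probability of missing the explosive root is $1/\lceil\gamma+1/2\rceil$.
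\end{abstract}

\section{Introduction}

Mildly explosive autoregressions are a standard description of asset price bubbles, and an information criterion is a simple way to choose between such a model and a unit root. Tao and Yu (2017) showed that a criterion with penalty coefficient $p_n$ detects the root $\rho_n=1+c_n/n$ when $p_n/\rho_n^{2n}\to0$. With a slowly diverging penalty, every mildly explosive sequence is therefore consistently distinguishable from a unit root, however slowly $c_n$ grows.

Tao and Yu also allow serially dependent errors, specified through a Wold representation with iid innovations. Wold's theorem supplies only uncorrelated innovations. Since a criterion is built from sums of squares and needs no critical value, one might expect uncorrelatedness to be enough for consistency.

In this paper we show that it is not, and we determine how much of the result survives. Throughout, the process starts at zero and the errors are stationary and ergodic. The first two findings below concern errors whose partial sums $S_n$ satisfy $ES_n^2=O(n)$ and $P(S_n=0)\to0$.

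First, consistent selection over this class is possible if and only if $\liminf c_n/\log n\ge1/2$. Below this boundary every rule, whichever estimator it uses, is inconsistent for some fixed sub-Gaussian white noise. When $c_n=o(\log n)$, the worst limiting power of any test is at most its limiting size. If the variance bound is $O(n^{2H})$ with $0<H<1$, the constant $1/2$ becomes $H$.

Second, BIC and HQIC reach the boundary $1/2$ to first order, provided that the explosive model is fitted over roots of at least one. The condition $p_n/\rho_n^{2n}\to0$ is replaced by $n/\rho_n^{2n}\to0$, which is necessary and sufficient for their consistency over the class.

Third, if the condition $P(S_n=0)\to0$ is dropped, these criteria are consistent if and only if $c_n/\log n\to\infty$. In particular, the leading case $c_n=n^{\alpha}$, $0<\alpha<1$, needs no linearity, mixing or martingale assumption.

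Section 2 sets out the models and discusses earlier work. Section 3 treats information criteria, Section 4 treats arbitrary rules, and Section 5 concludes. Proofs are collected in the appendix. We write $L$ for the lag operator and $\|\cdot\|_r$ for the $L^r$ norm. Spectral densities are normalized so that $Eu_0u_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$.

\section{Models, Selection Rules and a Literature Review}

The data are generated by
\begin{equation}
X_t=\rho_nX_{t-1}+u_t,\qquad t=1,\dots,n,\qquad X_0=0,
\end{equation}
where the law of $u=(u_t)_{t\in\mathbb Z}$ does not depend on $n$. The unit root (UR) model has $\rho_n=1$. The competing models have $\rho_n=1+c_n/n>1$. The local-to-unity explosive (LTUE) model has $c_n=c>0$. The mildly explosive (ME) model has $c_n\to\infty$ and $c_n/n\to0$. From now on $\rho=\rho_n$ denotes the explosive root and $\theta=\rho-1$. Note that $n\log\rho\sim c_n$. Put $S_k=u_1+\dots+u_k$ and $S_0=0$, and fix $H\in(0,1)$.

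\begin{assumption}\label{asV}
The process $u$ is strictly stationary and ergodic, with $Eu_0=0$ and $\sigma^2=Eu_0^2\in(0,\infty)$. For some constant $C_u$, $ES_k^2\le C_uk^{2H}$ for all $k$.
\end{assumption}

\begin{assumption}\label{asN}
$P(S_k=0)\to0$ as $k\to\infty$.
\end{assumption}

Let $\mathcal V_H$ be the class of processes satisfying Assumption \ref{asV}, and let $\mathcal U_H$ be the subclass that also satisfies Assumption \ref{asN}. A bounded spectral density gives $H=1/2$. Assumption \ref{asN} holds if the finite-dimensional distributions have densities, and also if $S_k$ obeys a nondegenerate central limit theorem. By a \emph{white noise} we mean a strictly stationary, ergodic, uncorrelated sequence with mean zero and variance one.

A \emph{rule} is a sequence of measurable functions $\psi_n(X_1,\dots,X_n)\in[0,1]$ giving the probability of selecting the explosive model. We write $E_{1,u}$ and $E_{\rho_n,u}$ for expectations under the two models, and similarly for probabilities. A rule is \emph{consistent over a class} if
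\[
E_{1,u}\psi_n\to0\quad\text{and}\quad E_{\rho_n,u}\psi_n\to1\qquad\text{for each $u$ in the class.}
\]
No uniformity in $u$ is required, and the rule may depend on $(c_n)$.

Let $RSS(r)=\sum_{t=1}^n(X_t-rX_{t-1})^2$. The information criteria are
\[
IC_0=\log\frac{RSS(1)}{n},\qquad IC_1^{+}=\log\frac{\min_{r\ge1}RSS(r)}{n}+\frac{p_n}{n},
\]
where $p_n\ge0$. BIC has $p_n=\log n$ and HQIC has $p_n=2\log\log n$. Set $\kp=1$ if $IC_1^+<IC_0$ and $\kp=0$ otherwise. Tao and Yu minimize over all real $r$, and we denote that choice by $\widehat k$. Thus $\kp=1$ exactly when $\widehat k=1$ and the OLS estimate exceeds one.

Phillips (2008) studied information criteria for a unit root against stationarity, and Phillips and Lee (2015) showed that BIC can detect mildly explosive roots. The closest work is Tao and Yu (2017, Theorems 3.1 and 3.6, Remark 3.3 and Proposition 3.10). Their errors are
\begin{equation}\label{wold}
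u_t=\sum_{j\ge0}F_j\varepsilon_{t-j},\qquad\sum_{j\ge0}j^{1/2}|F_j|<\infty,\qquad\sum_{j\ge0}F_j\ne0,
\end{equation}
with $\varepsilon_t$ iid, centered and of finite positive variance. These processes belong to $\mathcal U_{1/2}$.

The limit theory for the ME model is due to Phillips and Magdalinos (2007). It has been extended to long memory (Magdalinos, 2012), conditional heteroskedasticity (Arvanitis and Magdalinos, 2018), mixing errors (Oh, Lee and Chan, 2018) and anti-persistence (Lui, Xiao and Yu, 2021). These papers rely on a central limit theorem for the discounted sum $Z_0$, where
\begin{equation}\label{Z}
Z_t=\sum_{j\ge1}\rho^{-j}u_{t+j},\qquad\text{so that}\qquad X_t=\rho^tZ_0-Z_t
\end{equation}
in the explosive model. Blumensaat (2026) allows general errors with bounded second moments, but treats a fixed root and assumes $P(Z_0=0)=0$. In our setting $\rho$ tends to one and no central limit theorem is available.

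Impossibility results are known on the stationary side of unity. Cochrane (1991) showed that stationary and unit root processes can be arbitrarily close in finite samples. M\"uller (2008) proved that I(0) and I(1) cannot be consistently discriminated when I(0) is defined by a functional central limit theorem. We know of no earlier result that locates a boundary within the mildly explosive range.

Several of our tools are borrowed. Herrndorf (1983) constructed an uncorrelated stationary sequence with tight partial sums, and Proposition \ref{prop} is a higher-order version of his idea. Rokhlin towers and perturbations of differenced processes are standard sources of counterexamples to limit theorems; see Voln\'y (1990). Defeating a rule by successive modifications of a process is also standard; see Ornstein and Weiss (1990) and Ryabko (2010). That stationary processes can have locally explosive paths is known from Evans (1991) and Gouri\'eroux and Zako\"ian (2017). The counting step in Theorem \ref{thmUB} is that of K\H{o}v\'ari, S\'os and Tur\'an (1954).

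\section{Limit Properties of Information Criteria}

In this section $H=1/2$. We begin with data from the UR model.

\begin{theorem}\label{thmUR}
If $u\in\mathcal V_{1/2}$ and $p_n\to\infty$, then $P_{1,u}\{\kp=0\}\to1$.
\end{theorem}

In the ME model, the outcome depends on the size of $Z_0$ in (\ref{Z}). For every white noise, $Z_0$ has standard deviation of order $\theta^{-1/2}$. For iid errors this is also its order in probability. The next example shows that in general $Z_0$ can be far smaller.

\begin{proposition}\label{prop}
For every integer $m\ge0$ and every $\epsilon\in(0,1)$ there is a white noise $u$ with $P(u_0=0)=0$ and the following properties.
\begin{enumerate}
\item[(1)] There are an event $\Omega_0$ with $P(\Omega_0)\ge(1-\epsilon)/(m+1)$ and a nondegenerate centered normal variable $\eta$, independent of $\Omega_0$, such that
\[
(\theta^{-m}Z_0-\eta)1_{\Omega_0}\to0\quad\text{in probability as }\theta\downarrow0.
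\]
\item[(2)] If $m=0$, then $u\in\mathcal U_{1/2}$, and the unrestricted criterion with $p_n=O(\log n)$ satisfies $P_{1,u}\{\widehat k=1\}\to1$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (2) shows that the restriction $r\ge1$ is needed in Theorem \ref{thmUR}. Without it, BIC and HQIC can reject a true unit root with probability tending to one, although the errors are uncorrelated.
\end{remark}

\begin{theorem}\label{thmME}
Consider the ME model. Let $p_n=O(\log n)$, and put $e_n(u)=P_{\rho_n,u}\{\kp=0\}$.
\begin{enumerate}
\item[(1)] $e_n(u)\to0$ for every $u\in\mathcal U_{1/2}$ if and only if $n/\rho_n^{2n}\to0$.
\item[(2)] $e_n(u)\to0$ for every $u\in\mathcal V_{1/2}$ if and only if $c_n/\log n\to\infty$.
\item[(3)] If $c_n/\log n\to\gamma\in[0,\infty)$ and $\gamma+1/2$ is not an integer, then
\[
\sup_{u\in\mathcal V_{1/2}:\;P(u_0=0)=0}\ \limsup_{n\to\infty}e_n(u)=\frac1{\lceil\gamma+1/2\rceil}.
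\]
\end{enumerate}
Each statement remains true when the class is restricted to its white noise members.
\end{theorem}

\begin{remark}
Under (\ref{wold}) with iid innovations, BIC detects $c_n=\log\log n$, and a smaller penalty detects still smaller roots. Over $\mathcal U_{1/2}$, lowering the penalty does not enlarge the set of detectable sequences. By part (1), all penalties from zero up to the order of BIC lead to the same condition.
\end{remark}

\begin{remark}
In part (3) the worst error is $1$ for $\gamma<1/2$, $1/2$ for $1/2<\gamma<3/2$, $1/3$ for $3/2<\gamma<5/2$, and so on. The reason is algebraic. If $Z_0$ and $Z_d$ are both very small, the polynomial $\sum_{j=1}^du_jx^j$ must have a zero of high order at $x=1$, so $d$ must be large. The dates at which $Z_t$ is very small are therefore far apart, and stationarity turns their spacing into a bound on probability. Parts (2) and (3) concern the criteria only and are not lower bounds for other rules.
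\end{remark}

\section{Limit Properties of Arbitrary Selection Rules}

We now show that the threshold in Theorem \ref{thmME}(1) applies, to first order, to every rule. Let $H\in(0,1)$, and let $f$ be an even measurable function such that, for some $C<\infty$,
\begin{equation}\label{f}
C^{-1}|\lambda|^{1-2H}\le f(\lambda)\le C|\lambda|^{1-2H},\qquad0<|\lambda|\le\pi.
\end{equation}
Examples are $f=1$ with $H=1/2$, and the fractional spectrum $f(\lambda)=|1-e^{i\lambda}|^{1-2H}$.

Let $\mathcal W(f)$ be the class of mean-zero processes that are time-invariant functions of a two-sided iid sequence and have spectral density exactly $f$, a sub-Gaussian marginal law, and absolutely continuous finite-dimensional laws. These processes are ergodic, and
\[
ES_k^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\min(k,\pi/|\lambda|)^2f(\lambda)\,d\lambda=O(k^{2H}).
\]
Hence $\mathcal W(f)\subset\mathcal U_H$.

\begin{theorem}\label{thmLB}
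Let $f$ satisfy (\ref{f}). Consider the LTUE model or the ME model, and suppose that $\gamma=\liminf c_n/\log n<H$. Then every rule satisfies
\begin{equation}\label{LB}
\Big(1-\frac\gamma H\Big)\inf_{u\in\mathcal W(f)}\liminf_{n\to\infty}E_{\rho_n,u}\psi_n\ \le\ \sup_{u\in\mathcal W(f)}\limsup_{n\to\infty}E_{1,u}\psi_n.
\end{equation}
In particular, no rule is consistent over $\mathcal W(f)$.
\end{theorem}

\begin{remark}
Take $f=1$. If the innovations in (\ref{wold}) are only required to be white noise, consistent selection is impossible for $\gamma<1/2$, even when $u_t=\varepsilon_t$ and both $\rho_n$ and $\sigma^2$ are known. This covers criteria based on OLS and on indirect inference. A rule that is consistent under the UR model for every such noise has worst limiting power zero. A test of limiting size $\alpha$ has worst limiting power at most $\alpha/(1-2\gamma)$. For $\gamma=0$ this bound is attained by ignoring the data.
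\end{remark}

\begin{remark}
The proof starts from errors for which $Z_0=O_p(1)$. In the explosive model, adding a small constant $\theta W$ to the errors changes the coefficient of $\rho^t$ from $Z_0$ to $Z_0+W$. If $\log|W|$ is uniform on a long interval, this coefficient carries almost no information about when the growth began. Nearly the same law arises in the UR model when the sample falls inside a small exponential pulse in the errors. The spectral density allows the level of such a pulse to grow from $1$ to about $n^H$, which takes about $nH/\gamma$ periods. The sample thus fits inside a pulse with probability about $1-\gamma/H$. Repeating this along a sparse sequence of sample sizes yields a single error law, which depends on the rule but not on $n$.
\end{remark}

The boundary itself can be attained. For the ME model define
\[
M=c_n\max\{1,n^H\rho^{-n}\},\qquad B=\Big\lceil\frac{\log(13M^2)}{\log\rho}\Big\rceil,
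\]
\[
N_n=\#\Big\{1\le t\le n:\ \frac1{2M}\le\rho^{-t}|X_t|\le2M\Big\}.
\]
Let $\psi_n^*=1$ if $|X_n|>M\rho^n/2$ or $N_n>n(B/n)^{1/4}$, and let $\psi^*_n=0$ otherwise.

\begin{theorem}\label{thmUB}
Consider the ME model and let $H\in(0,1)$. If $\liminf c_n/\log n\ge H$, then $\psi_n^*$ is consistent over $\mathcal U_H$. Consequently, a consistent rule over $\mathcal U_H$, or over $\mathcal W(f)$ with $f$ as in (\ref{f}), exists if and only if
\[
\liminf_{n\to\infty}\frac{c_n}{\log n}\ge H.
\]
\end{theorem}

\begin{remark}
Let $H=1/2$. By Theorems \ref{thmUR} and \ref{thmME}, the restricted BIC and HQIC are consistent over $\mathcal U_{1/2}$ whenever $\liminf c_n/\log n>1/2$, without knowledge of $c_n$. Only the boundary case leaves room for improvement. At $c_n=\frac12\log n$, for example, they are inconsistent, while $\psi_n^*$, which uses $c_n$, is consistent. The count $N_n$ checks that the exponential growth began near the start of the sample. This is unlikely for any process with stationary increments.
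\end{remark}

\section{Conclusion}

This paper determines how far consistent selection of mildly explosive models extends beyond linear processes with iid innovations. For a zero initial value and errors in $\mathcal U_H$, it is possible exactly when $\liminf c_n/\log n\ge H$. For $H=1/2$ the obstruction already occurs for white noise, and BIC and HQIC with a restricted root reach the boundary to first order.

Three questions remain open. We do not know whether the constant in (\ref{LB}) is sharp for $0<\gamma<H$. The errors constructed for Theorem \ref{thmLB} are not claimed to be strongly mixing, and the boundary may be lower under that assumption. The distant initializations considered by Tao and Yu are not treated here.

\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}
\numberwithin{equation}{subsection}

\subsection{Preliminary Lemmas}

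Put $D=\sum_{t=1}^n(\Delta X_t)^2$, $Q=\sum_{t=1}^nX_{t-1}^2$ and $U=\sum_{t=1}^nu_t^2$. By the ergodic theorem, $U/n\to\sigma^2$. Since $2\sum X_{t-1}\Delta X_t=X_n^2-D$,
\begin{equation}\label{rss}
RSS(1+a)=D-a(X_n^2-D)+a^2Q.
\end{equation}
Hence $\kp=0$ whenever $X_n^2\le D$. If $Q>0$, then
\begin{equation}\label{two}
\widehat k=1\iff(X_n^2-D)^2>4QD(1-e^{-p_n/n}).
\end{equation}
If $Q=0$, then $X_n^2=D$ and $\widehat k=\kp=0$.

Summation by parts gives $Z_0=\sum_{j\ge0}(1-\rho^{-1})\rho^{-j}S_j$. The weights form a probability distribution with mean $1/\theta$. For $u\in\mathcal V_H$, the inequalities of Minkowski and Jensen therefore give
\begin{equation}\label{Zvar}
\|Z_t\|_2\le C_u^{1/2}\theta^{-H}.
\end{equation}
In particular, $Z_n=o_p(n^H)$ in the ME model.

\begin{lemma}\label{small}
Let $u\in\mathcal V_H$, $\theta\to0$ and $A_n=\{|Z_0|\le\epsilon_n\}$.
\begin{enumerate}
\item[(a)] If Assumption \ref{asN} holds and $\epsilon_n\to0$, then $P(A_n)\to0$.
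\item[(b)] If $\epsilon_n=o(\theta^m)$ for every $m$, then $P(A_n)\to0$.
\item[(c)] If $P(u_0=0)=0$ and $\epsilon_n=o(\theta^m)$ for an integer $m\ge0$, then $\limsup P(A_n)\le1/(m+2)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $I_t=1\{|Z_t|\le\epsilon_n\}$ and $\Pi_d(x)=\sum_{j=1}^du_jx^j$. Since $\Pi_d(1/\rho)=Z_0-\rho^{-d}Z_d$, the event $I_0I_d=1$ implies $|\Pi_d(1/\rho)|\le2\epsilon_n$. If $(1-x)^{m+1}$ does not divide $\Pi_d$, then $\liminf|\Pi_d(1/\rho)|/\theta^m>0$. So when $\epsilon_n=o(\theta^m)$, Fatou's lemma gives
\begin{equation}\label{pair}
\limsup_nEI_0I_d\le P\{(1-x)^{m+1}\text{ divides }\Pi_d\}.
\end{equation}

In case (a) take $m=0$, so that the right side is $\pi_d=P(S_d=0)$. In case (b) take $m=d$, so that it is $\pi_d=P(u_1=\dots=u_d=0)$. In both cases $\pi_d\to0$; in (b) this follows from $U/n\to\sigma^2>0$. For every fixed $K$,
\[
\limsup_nP(A_n)^2\le\limsup_nE\Big(\frac1K\sum_{t=1}^KI_t\Big)^2\le\frac1K+\frac2K\sum_{d=1}^K\pi_d.
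\]
Letting $K\to\infty$ proves (a) and (b).

In case (c), for $1\le d\le m+1$ the polynomial $\Pi_d(x)/x$ is almost surely nonzero and has degree at most $m$. Thus $EI_0I_d\to0$ by (\ref{pair}). Bonferroni's inequality for $I_0,\dots,I_{m+1}$ gives $(m+2)P(A_n)\le1+o(1)$. \hfill$\square$

\begin{lemma}\label{red}
Let $u\in\mathcal V_{1/2}$ and let the data come from the ME model. Write $e_n(u)=P_{\rho_n,u}\{\kp=0\}$.
\begin{enumerate}
\item[(a)] For any $p_n\ge0$, $e_n(u)\ge P\{\rho^n|Z_0|\le\sigma\sqrt n/2\}-o(1)$.
\item[(b)] If $p_n=O(c_n)$ and $K_n\to\infty$, then $e_n(u)\le P\{\rho^n|Z_0|\le K_n\sqrt n\}+o(1)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} By (\ref{Z}), $X_t=\rho^{t-n}X_n-Y_t$ with $Y_t=Z_t-\rho^{t-n}Z_n$. Put $V=\theta\sum_{t=0}^{n-1}Y_t^2$. By (\ref{Zvar}), $EV\le4C_un$. From $(a+b)^2\le\frac32a^2+3b^2$ and $\sum_{j\ge1}\rho^{-2j}\le1/(2\theta)$ we get $\theta Q\le\frac34X_n^2+3V$. By (\ref{rss}), $U=RSS(\rho)=\rho D-\theta X_n^2+\theta^2Q$. Therefore
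\begin{equation}\label{gain}
\rho(D-U)\ge\theta\big(X_n^2/4-3V-U\big),\qquad 3V+U=O_p(n).
\end{equation}

(a) By (\ref{gain}), $D/n\ge\sigma^2-o_p(1)$. On the stated event, $X_n^2/n\le\sigma^2/4+o_p(1)$. Apart from an event of vanishing probability, it follows that $X_n^2\le D$ and so $\kp=0$.

(b) Suppose $\rho^n|Z_0|>K_n\sqrt n$. Apart from an event of vanishing probability, $X_n^2\ge K_n^2n/4$, and (\ref{gain}) gives $D/U\ge1+\theta K_n$. Since $e^{p_n/n}=1+O(\theta)$, for large $n$ this yields $RSS(\rho)=U<e^{-p_n/n}D$. Hence $\kp=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmUR}}

Under the UR model, $X_t=S_t$ and $D=U$. By (\ref{rss}) and (\ref{two}), $\kp=1$ implies
\begin{equation}\label{ur}
S_n^2>U\quad\text{and}\quad S_n^4>4QU(1-e^{-p_n/n}).
\end{equation}
Fix $\delta\in(0,1)$. Let $K=\lceil\delta n\rceil$ and $T_n=\sum_{k=1}^K(S_n-S_{n-k})^2$. Then $ET_n\le C_uK^2$ and
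\[
Q\ge\sum_{k=1}^KS_{n-k}^2\ge KS_n^2/2-T_n.
\]
Outside an event of probability at most $8C_u\delta/\sigma^2+o(1)$, we have $U\ge\sigma^2n/2$ and $T_n\le K\sigma^2n/8$. In that case (\ref{ur}) implies $Q\ge\delta\sigma^2n^2/8$, and then
\[
S_n^4/n^2>\tfrac14\delta\sigma^4\,n(1-e^{-p_n/n}).
\]
The right side diverges and the left side is $O_p(1)$. Hence $\limsup P_{1,u}\{\kp=1\}\le8C_u\delta/\sigma^2$. Let $\delta\to0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

All random ingredients below are mutually independent. Put $d=m+1$, $r=m+2$ and $z=e^{i\lambda}$. Let $\eta_t$ be iid $\mathcal N(0,4^{-d})$, and let $\phi$ be uniform on the residues modulo $d$. Define
\[
\zeta_t=\eta_t1\{t\equiv\phi\},\qquad b_t=(1-L)^m(1-L^d)\zeta_t.
\]
The sequence $\zeta$ is stationary and uncorrelated, so $b$ has spectral density
\[
f_b=d^{-1}4^{-d}|1-z|^{2m}|1-z^d|^2\le1.
\]

We fill the gap $1-f_b$ with rare shocks. Let $y=|(1-z)/2|^{2r}\in[0,1]$. By the Fej\'er--Riesz theorem, every nonnegative even trigonometric polynomial equals $|\Gamma(z)|^2$ for a real polynomial $\Gamma$. For $k\ge0$ choose $\Gamma_k$ with $|\Gamma_k(z)|^2=4^{-r}(1-f_b)(1-y)^k$. Then
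\begin{equation}\label{fill}
\sum_{k\ge0}|1-z|^{2r}|\Gamma_k(z)|^2=(1-f_b)\sum_{k\ge0}y(1-y)^k=1-f_b,\qquad z\ne1.
\end{equation}
For each $k$, let $\xi^{(k)}_t$ be iid, equal to $\pm q_k^{-1/2}$ with probability $q_k/2$ each and to zero otherwise. These variables have variance one and $L^{3/2}$ norm $q_k^{1/6}$. Choose $q_k>0$ so small that
\[
\sum_k(1+\deg\Gamma_k)q_k\le\epsilon/r,\qquad\sum_k\|\Gamma_k(L)\xi_0^{(k)}\|_{3/2}<\infty.
\]
Then $g_t=\sum_k\Gamma_k(L)\xi^{(k)}_t$ has almost surely finitely many nonzero terms, $P(g_t\ne0)\le\epsilon/r$, and $\|g_t\|_{3/2}<\infty$. Put
\[
u_t=b_t+(1-L)^rg_t.
\]
By (\ref{fill}), the series for $(1-L)^rg_t$ also converges in $L^2$, and $u$ has spectral density one. The product of a cyclic rotation and an iid shift is ergodic, so $u$ is a white noise. Given $\phi$ and $g$, the variable $u_0$ is nondegenerate normal, so $P(u_0=0)=0$.

(1) Let $\Omega_0=\{\phi\equiv1,\ g_0=g_{-1}=\dots=g_{1-r}=0\}$. Then $P(\Omega_0)\ge(1-\epsilon)/d$. On $\Omega_0$, the sequence $(1-L^d)\zeta_t$ vanishes for $1-m\le t\le0$. Neither $(1-L)^m$ nor $(1-L)^r$ then produces boundary terms in $Z_0$, and with $x=1/\rho$,
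\[
Z_0=(1-x)^mx\Big\{-\eta_{1-d}+(1-x^d)\sum_{k\ge0}x^{kd}\eta_{1+kd}\Big\}+(1-x)^r\sum_{j\ge1}x^jg_j.
\]
The second term in braces has variance $4^{-d}(1-x^d)/(1+x^d)\to0$. The last term has $L^1$ norm at most $\theta^{m+1}E|g_0|$. Since $1-x\sim\theta$, the claim holds with $\eta=-\eta_{1-d}$.

(2) For $m=0$ we have $S_t=\eta_t-\eta_0+\Delta g_t-\Delta g_0$. Thus $S_t$ has a density for $t\ge1$, so $u\in\mathcal U_{1/2}$. Also $\sup_t\|S_t\|_{3/2}<\infty$. Under the UR model, $X_n=O_p(1)$, $D/n\to1$ and, for $n\ge2$,
\[
0<Q\le\Big(\sum_{t<n}|S_t|^{3/2}\Big)^{4/3}=O_p(n^{4/3}).
\]
In (\ref{two}), the left side of the inequality is $n^2(1+o_p(1))$ and the right side is $O_p(n^{4/3}\log n)$. Hence $P_{1,u}\{\widehat k=1\}\to1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmME}}

\textit{Upper bounds.} In part (3) with $\gamma<1/2$ the upper bound is trivial. In all other cases the hypothesis on the root implies $\log n=O(c_n)$. Lemma \ref{red}(b) then gives
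\[
e_n(u)\le P\{|Z_0|\le\epsilon_n\}+o(1),\qquad\epsilon_n=K_n\sqrt n\,\rho^{-n}.
\]
For (1), take $K_n=(\rho^n/\sqrt n)^{1/2}$ and apply Lemma \ref{small}(a). For (2) and (3), take $K_n=\log n$ and note that $\theta\ge1/n$ eventually. In (2), $\epsilon_n$ decays faster than every power of $n$, so Lemma \ref{small}(b) applies. In (3), $\epsilon_n=n^{1/2-\gamma+o(1)}$. The integer $m=\lceil\gamma+1/2\rceil-2$ satisfies $0\le m<\gamma-1/2$, so Lemma \ref{small}(c) gives the bound $1/\lceil\gamma+1/2\rceil$.

\textit{Lower bounds.} We apply Lemma \ref{red}(a) to the white noises of Proposition \ref{prop}. If $n/\rho^{2n}\not\to0$, then $\rho^n\le K\sqrt n$ along a subsequence, for some $K$. The example with $m=0$ gives
\[
\limsup e_n(u)\ge P(\Omega_0)P\{|\eta|<1/(2K)\}>0.
\]
This completes (1). Next suppose that $c_n/\log n\to\gamma<\infty$ along a subsequence, and let $m\ge0$ be an integer with $m>\gamma-1/2$. Along that subsequence, $\theta^m\rho^n\le n^{\gamma-m+o(1)}=o(\sqrt n)$. The example of order $m$ therefore gives
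\[
\limsup e_n(u)\ge P(\Omega_0)\ge\frac{1-\epsilon}{m+1}.
\]
This completes (2). For (3), take $m=\lceil\gamma+1/2\rceil-1$ and let $\epsilon\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmLB}}

We work with an iid array $(\omega_{i,t})_{i\ge1,\,t\in\mathbb Z}$ of uniform variables. In this proof a \emph{process} has the form $x_t=\Phi((\omega_{i,t+s})_{i,s})$ for a measurable $\Phi$. All processes are then jointly stationary and ergodic. Each new random ingredient is built from an unused row $i$, so it is independent of everything constructed before.

We use the sub-Gaussian norm $\|\xi\|_*=\sup_{r\ge2}r^{-1/2}\|\xi\|_r$, which is complete. We have $\|\xi\|_*\le s$ if $|\xi|\le s$, and also if $\xi$ is conditionally centered normal with conditional variance at most $s^2$. Let $\TV_N(x,x')$ be the total variation distance, taken as a supremum over events, between the laws of $\mathbf x=(x_1,\dots,x_N)$ and $\mathbf x'=(x'_1,\dots,x'_N)$.

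Call $u$ \emph{admissible} if there are processes $G$, $R$ and $g$, using finitely many rows, such that:
\begin{enumerate}
\item[(i)] $u=G+R$, where $G$ and $R$ are independent and centered, and $G$ is Gaussian with a spectral density that is not almost everywhere zero;
\item[(ii)] $u_t=g_{t-1}-g_t$ and $\|g_0\|_*<\infty$;
\item[(iii)] $u$ has a spectral density $f_u\le(1-\delta)f$ for some $\delta>0$.
\end{enumerate}
The \emph{deficit} of $u$ is $\nu(u)=(2\pi)^{-1}\int(f-f_u)=(2\pi)^{-1}\int f-Eu_0^2$.

By (i), $\mathbf G$ has a nonsingular covariance matrix for every $N$. The total variation distance $\tau(x)$ between the laws of $\mathbf G$ and $\mathbf G+x$ is therefore bounded and continuous, with $\tau(0)=0$. If $(R,R')$ is independent of $(G,G')$, conditioning on $(R,R')$ gives
\begin{equation}\label{smooth}
\TV_N(G+R,G'+R')\le\TV_N(G,G')+E\tau(\mathbf R'-\mathbf R).
\end{equation}

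The first lemma reduces the deficit while barely changing the law of a given finite sample.

\begin{lemma}\label{lemFill}
Let $u$ be admissible, $N\ge1$, $q\in(0,1)$ and $\epsilon>0$. There is an admissible $\tilde u$ with
\[
\nu(\tilde u)<\epsilon,\qquad\|\tilde u_0-u_0\|_*\le\sqrt{\nu(u)/q},\qquad\TV_N(\tilde u,u)\le2q.
\]
\end{lemma}

\noindent\textit{Proof.} Let $\varphi=(1-\delta')(f-f_u)1\{|\lambda|>\delta'\}$, with $\delta'\in(0,1)$ so small that $(2\pi)^{-1}\int(f-f_u-\varphi)<\epsilon$. Let $a_j$ be the Fourier coefficients of $\sqrt\varphi$. They are real, and $\sum a_j^2\le\nu(u)$.

Mark each date independently with probability $1-(1-q)^{1/T}$, where $T$ is a positive integer. Let $I_t$ indicate that at least one of $t-T+1,\dots,t$ is marked. Then $P(I_t=1)=q$, and $P(I_j=1,I_0=0)\to0$ for each $j$ as $T\to\infty$. With $\xi_t$ iid standard normal, the sequence $q^{-1/2}I_t\xi_t$ is uncorrelated with variance one. Put
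\[
w_t=q^{-1/2}\sum_{j\in\mathbb Z}a_jI_{t-j}\xi_{t-j},\qquad\tilde u=u+w.
\]
Property (i) holds with $R+w$ in place of $R$. The process $w$ has spectral density $\varphi$, and $f-f_u-\varphi\ge\delta'\delta f$. This gives (iii) and $\nu(\tilde u)<\epsilon$.

Given $I$, the variable $w_0$ is centered normal with variance at most $\nu(u)/q$, which gives the norm bound. The transfer function $\sqrt\varphi/(e^{-i\lambda}-1)$ is square integrable and has real coefficients. Applying it to $q^{-1/2}I_t\xi_t$ yields a process $g'$ with $w_t=g'_{t-1}-g'_t$. The same conditioning shows that $\|g'_0\|_*<\infty$, so (ii) holds.

Finally, for each $t$, dominated convergence gives
\[
E[w_t^2\,1\{I_0=0\}]=q^{-1}\sum_ja_j^2P(I_{t-j}=1,I_0=0)\to0\qquad(T\to\infty).
\]
By (\ref{smooth}), $\TV_N(\tilde u,u)\le q+E\tau(\mathbf w1\{I_0=0\})\le2q$ for large $T$. \hfill$\square$

\medskip
Put $\kappa=1-\gamma/H$, and fix an infinite set $\mathcal I$ of sample sizes along which $c_n/\log n\to\gamma$. The second lemma makes the two models overlap at one large sample size.

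\begin{lemma}\label{lemMix}
Let $u$ be admissible. For all large $n\in\mathcal I$ there are admissible processes $u^{0}$ and $u^{1}$, depending on $n$, such that as $n\to\infty$ in $\mathcal I$:
\begin{enumerate}
\item[(a)] $\|u^i_0-u_0\|_*\to0$ and $\TV_N(u^i,u)\to0$, for $i=0,1$ and each fixed $N$;
\item[(b)] $E_{1,u^0}\psi_n\ge\kappa E_{\rho_n,u^1}\psi_n-o(1)$ for every rule.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} \textit{Step 1: a filter.} Define $Z$ from $u$ by (\ref{Z}). By (ii),
\[
Z_0=\rho^{-1}g_0-(1-\rho^{-1})\sum_{j\ge1}\rho^{-j}g_j,\qquad\text{so}\qquad\|Z_0\|_*\le2\|g_0\|_*.
\]
Put $u'_t=Z_{t-1}-Z_t=u_t-\theta Z_{t-1}$. Then $\|u'_0-u_0\|_*\to0$. The filter taking $u$ to $u'$ has transfer function $(1-e^{i\lambda})/(\rho-e^{i\lambda})$. Its modulus is at most one. For $\lambda\ne0$ it is nonzero and tends to one.

Let $G'$ and $R'$ be the images of $G$ and $R$ under this filter. Then $u'=G'+R'$ is admissible and $f_{u'}\le f_u$. Both $G$ and $R$ have spectral densities, so $G'_0\to G_0$ and $R'_0\to R_0$ in $L^2$ by dominated convergence. The covariance matrix of $\mathbf G'$ converges to the nonsingular one of $\mathbf G$, so $\TV_N(G,G')\to0$.

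\textit{Step 2: pulses.} Along $\mathcal I$ we have $1/\theta=O(n)$ and $\theta=O(\log n/n)$. Put
\[
\ell_0=\Big\lfloor\frac{H\log n-3\log\log n}{\log\rho}\Big\rfloor,\qquad\ell_1=n\lceil\log n\rceil,\qquad h=\theta\rho^{\ell_0}.
\]
Then $n/\ell_0\to\gamma/H$ and $n/\ell_1\to0$. Both lengths are $O(n\log n)$, and $h=O(n^{H-1}/\log^2n)$.

Let $\ell\in\{\ell_0,\ell_1\}$. We use Rokhlin's lemma (Halmos, 1956): for an aperiodic invertible measure-preserving map $\mathsf T$ of a standard probability space, any $K\ge1$ and any $\epsilon>0$, there is a set $F$ such that $F,\mathsf TF,\dots,\mathsf T^{K-1}F$ are disjoint and cover probability at least $1-\epsilon$. Applied to the shift on one row, it gives a $\{0,1\}$-valued process $J_t=1_F\circ\mathsf T^t$ whose ones are at least $2\ell$ apart, with
\[
1-1/n\le2\ell P(J_0=1)\le1.
\]
Take weights $0<a_0\le\dots\le a_{\ell-1}$, and set $a_{\ell+j}=-a_j$ for $0\le j<\ell$. Take iid symmetric variables $\xi_t$, independent of $J$, with $a_{\ell-1}|\xi_t|\le h$. Define
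\[
v_t=\sum_{j=0}^{2\ell-1}a_jJ_{t-j}\xi_{t-j}.
\]
The pulses do not overlap, so $|v_t|\le h\to0$. Since $\sum_ja_j=0$, $v$ is the first difference of a bounded process.

The sequence $J_t\xi_t$ is centered and uncorrelated. For $z=e^{i\lambda}$, summation by parts and monotonicity of the weights give
\[
\Big|\sum_{j<2\ell}a_jz^j\Big|=|1-z^\ell|\,\Big|\sum_{j<\ell}a_jz^j\Big|\le\min(2,\ell|\lambda|)\;a_{\ell-1}\min(\ell,\pi/|\lambda|).
\]
Put $x=\ell|\lambda|$. Since $\min(x,1/x)^2\le x^{1-2H}$, the spectral density of $v$ satisfies
\begin{equation}\label{fv}
f_v(\lambda)\le2\pi^2h^2\ell\min(x,1/x)^2\le2\pi^2h^2\ell^{2-2H}|\lambda|^{1-2H}\le O(\log^{-2}n)\,f(\lambda),
\end{equation}
uniformly in $\lambda$.

The dates $1,\dots,n$ lie within one half of a pulse exactly when $J_{1-s}=1$ or $J_{1-s-\ell}=1$ for some $s\in\{0,\dots,\ell-n\}$. These $2(\ell-n+1)$ events are disjoint and equally likely. Their union has probability $1-n/\ell+o(1)$.

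\textit{Step 3: the two processes.} Let $\Lambda=(\ell_0-n+1)\log\rho$, so that $\Lambda\sim(H-\gamma)\log n\to\infty$. Let $W$ be symmetric, with $\log|W|$ uniform on $[0,\Lambda]$.

Construct $v^0$ as in Step 2, with $\ell=\ell_0$, with $a_j=\theta\rho^j$ for $j<\ell$, and with $\log|\xi_t|$ uniform on $[0,\log\rho]$. Construct $v^1$ with $\ell=\ell_1$, with $a_j=\theta$ for $j<\ell$, and with $\xi_t$ distributed as $W$. In both cases $a_{\ell-1}|\xi_t|\le h$. Set
\[
u^0=u'+v^0,\qquad u^1=u+v^1.
\]
By Steps 1 and 2, and in particular (\ref{fv}), both are admissible for large $n$. Part (a) follows from Step 1, the bound $|v^i_t|\le h$, and (\ref{smooth}).

\textit{Step 4: comparison of the models.} Let $\mathcal E_i$ be the event that $1,\dots,n$ lie within one half of a pulse of $v^i$. Then $P(\mathcal E_0)\to\kappa$ and $P(\mathcal E_1)\to1$. These events and the pulses are independent of $u$.

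Given $\mathcal E_0$, the offset $s$ is uniform on $\{0,\dots,\ell_0-n\}$, and $v^0_t=\pm\theta\rho^{s+t-1}\xi$ for $1\le t\le n$. The variable $\pm\rho^s\xi$ has the law of $W$. So in the UR model with errors $u^0$, given $\mathcal E_0$, the increments are distributed as
\begin{equation}\label{null}
\Delta X_t=u'_t+\theta\rho^{t-1}W,\qquad1\le t\le n,
\end{equation}
with $W$ independent of $u$.

Given $\mathcal E_1$, we have $v^1_t=\theta W$ for $1\le t\le n$, again with $W$ independent of $u$. In the explosive model with errors $u^1$, this gives $X_t=\rho^tZ_0-Z_t+(\rho^t-1)W$, and hence
\begin{equation}\label{alt}
\Delta X_t=u'_t+\theta\rho^{t-1}(W+Z_0),\qquad1\le t\le n.
\end{equation}

The density of $W$ is $1/(2\Lambda|w|)$ on $1\le|w|\le e^\Lambda$ and zero elsewhere. Its variation over the real line is $2/\Lambda$. The laws of $W$ and $W+a$ are therefore within total variation distance $|a|/\Lambda$. Conditioning on $u$ shows that the laws in (\ref{null}) and (\ref{alt}) are within $E|Z_0|/\Lambda$, which tends to zero by Step 1. Thus
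\[
E_{1,u^0}\psi_n\ge P(\mathcal E_0)\big\{E_{\rho_n,u^1}[\psi_n\mid\mathcal E_1]-o(1)\big\}\ge\kappa E_{\rho_n,u^1}\psi_n-o(1).
\]
This proves (b). \hfill$\square$

\medskip
We now prove the theorem. Let $\beta$ be the infimum and $\alpha$ the supremum in (\ref{LB}). Suppose that $\kappa\beta>\alpha$, and choose $\beta'<\beta$ with $\kappa\beta'>\alpha$.

Let $n_0=1$. Let $u^{(0)}$ be a Gaussian moving average with spectral density $(1-\delta)f1\{|\lambda|>\delta\}$, where $\delta>0$ is so small that $\nu(u^{(0)})<1/8$. It is admissible, by the argument used for $w$ in Lemma \ref{lemFill}.

Suppose that $n_{k-1}$ and an admissible $u^{(k-1)}$ with $\nu(u^{(k-1)})<8^{-k}$ have been chosen. Apply Lemma \ref{lemFill} with $N=n_{k-1}$, $q=2^{-k}$ and $\epsilon=8^{-k-1}$, and then apply Lemma \ref{lemMix} to the resulting process. For a sufficiently large $n_k\in\mathcal I$ with $n_k>n_{k-1}$, we obtain admissible $u^0$ and $u^1$ such that, for $i=0,1$,
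\[
\nu(u^i)<8^{-k-1},\qquad\|u^i_0-u_0^{(k-1)}\|_*\le2\cdot2^{-k},\qquad\TV_{n_{k-1}}(u^i,u^{(k-1)})\le3\cdot2^{-k},
\]
and the $o(1)$ term in Lemma \ref{lemMix}(b) is at most $2^{-k}$. Put $u^{(k)}=u^1$ if $E_{\rho_{n_k},u^1}\psi_{n_k}\le\beta'$, and put $u^{(k)}=u^0$ otherwise. Then for every $k\ge1$,
\begin{equation}\label{dich}
E_{\rho_{n_k},u^{(k)}}\psi_{n_k}\le\beta'\qquad\text{or}\qquad E_{1,u^{(k)}}\psi_{n_k}\ge\kappa\beta'-2^{-k}.
\end{equation}

The variables $u_0^{(k)}$ converge in $\|\cdot\|_*$, and the limit defines a centered sub-Gaussian process $u$. Since $\int|f-f_{u^{(k)}}|=2\pi\nu(u^{(k)})\to0$, the spectral density of $u$ is $f$. For fixed $k$, the laws of $(u^{(j)}_1,\dots,u^{(j)}_{n_k})$ are Cauchy in total variation and converge weakly to the corresponding law for $u$. Hence
\[
\TV_{n_k}(u,u^{(k)})\le\sum_{j>k}3\cdot2^{-j}=3\cdot2^{-k}.
\]
By (i), each $u^{(k)}$ has absolutely continuous finite-dimensional laws, so $u$ has them too. Thus $u\in\mathcal W(f)$.

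In either model, the sample of size $n_k$ is a fixed function of the first $n_k$ errors. Replacing $u^{(k)}$ by $u$ therefore changes each expectation in (\ref{dich}) by at most $3\cdot2^{-k}$. One of the two alternatives in (\ref{dich}) holds for infinitely many $k$. It follows that
\[
\liminf_nE_{\rho_n,u}\psi_n\le\beta'<\beta\qquad\text{or}\qquad\limsup_nE_{1,u}\psi_n\ge\kappa\beta'>\alpha.
\]
The first contradicts the definition of $\beta$, and the second contradicts that of $\alpha$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmUB}}

Necessity follows from Theorem \ref{thmLB}, so it remains to prove that $\psi_n^*$ is consistent. We have $M\to\infty$ and $M\rho^n\ge c_nn^H$. Since $n\log\rho\sim c_n$ and $\limsup H\log n/c_n\le1$,
\[
\log M=\log c_n+\max(0,H\log n-n\log\rho)=o(c_n).
\]
Therefore $B/n\to0$. Fix $u\in\mathcal U_H$, and take $n$ so large that $M\ge1$.

\textit{The UR model.} Chebyshev's inequality gives $P\{|S_n|>M\rho^n/2\}\le4C_u/c_n^2\to0$. To bound $N_n$, form a bipartite graph on the vertex sets $\{0,\dots,n-1\}$ and $\{1,\dots,2n\}$. Join $s$ in the first set to $t$ in the second when
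\[
1\le t-s\le n\qquad\text{and}\qquad\frac{\rho^{t-s}}{2M}\le|S_t-S_s|\le2M\rho^{t-s}.
\]
By stationarity, the expected number of edges is $nEN_n$.

Suppose that $s'\ge s+B$ and $t'\ge t+B$, and that both $s$ and $s'$ are joined to both $t$ and $t'$. Then
\[
\frac{\rho^{t'-s}}{2M}\le|S_{t'}-S_s|\le|S_{t'}-S_{s'}|+|S_t-S_{s'}|+|S_t-S_s|\le6M\rho^{t'-s-B}.
\]
This contradicts $\rho^B\ge13M^2$. So two vertices $s,s'$ at distance at least $B$ have at most $B$ common neighbors. There are at most $2Bn$ other ordered pairs $(s,s')$, each with at most $n$ common neighbors. Hence $\sum_t\deg(t)^2\le3Bn^2$. By the Cauchy--Schwarz inequality, the graph has at most $(6Bn^3)^{1/2}$ edges. Thus $EN_n\le n(6B/n)^{1/2}$, and
\[
P\{N_n>n(B/n)^{1/4}\}\le\sqrt6\,(B/n)^{1/4}\to0.
\]

\textit{The ME model.} By Lemma \ref{small}(a), $P\{|Z_0|<1/M\}\to0$. On the event $|Z_0|>M$ we have $|X_n|>M\rho^n-|Z_n|$. Since $Z_n=o_p(n^H)$, we get $P\{\psi_n^*=0,\ |Z_0|>M\}\to0$.

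It remains to treat the event $1/M\le|Z_0|\le M$. Let $I_t=1\{|Z_t|\le M\}$. If $B\le t\le n$ and $I_t=1$, then $|\rho^{-t}X_t-Z_0|\le1/(13M)$, so $t$ is counted in $N_n$. On this event, therefore, $\psi_n^*=0$ implies
\[
I_0=1\qquad\text{and}\qquad\sum_{t=0}^nI_t\le K,\qquad\text{where }K=B+n(B/n)^{1/4}.
\]
Call a date $s$ isolated if $I_s=1$ and $\sum_{t=s}^{s+n}I_t\le K$. If $s_0$ is the first isolated date in $\{0,\dots,n\}$, then every isolated date $s$ in that set lies in $[s_0,s_0+n]$ and has $I_s=1$. So there are at most $K$ of them. By stationarity, date $0$ is isolated with probability at most $K/(n+1)$, which tends to zero. Hence $E_{\rho_n,u}\psi_n^*\to1$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arvanitis, S. and T. Magdalinos (2018). Mildly explosive autoregression under stationary conditional heteroskedasticity. \emph{Journal of Time Series Analysis} 39, 892--908.

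Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

Cochrane, J. H. (1991). A critique of the application of unit root tests. \emph{Journal of Economic Dynamics and Control} 15, 275--284.

Evans, G. W. (1991). Pitfalls in testing for explosive bubbles in asset prices. \emph{American Economic Review} 81, 922--930.

Gouri\'eroux, C. and J.-M. Zako\"ian (2017). Local explosion modelling by non-causal process. \emph{Journal of the Royal Statistical Society B} 79, 737--756.

Halmos, P. R. (1956). \emph{Lectures on Ergodic Theory}. Mathematical Society of Japan.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Annals of Probability} 11, 809--813.

K\H{o}v\'ari, T., V. T. S\'os and P. Tur\'an (1954). On a problem of K. Zarankiewicz. \emph{Colloquium Mathematicum} 3, 50--57.

Lui, Y. L., W. Xiao and J. Yu (2021). Mildly explosive autoregression with anti-persistent errors. \emph{Oxford Bulletin of Economics and Statistics} 83, 518--539.

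Magdalinos, T. (2012). Mildly explosive autoregression under weak and strong dependence. \emph{Journal of Econometrics} 169, 179--187.

M\"uller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. \emph{Econometric Theory} 24, 616--630.

Oh, H., S. Lee and N. H. Chan (2018). Mildly explosive autoregression with mixing innovations. \emph{Journal of the Korean Statistical Society} 47, 41--53.

Ornstein, D. S. and B. Weiss (1990). How sampling reveals a process. \emph{Annals of Probability} 18, 905--930.

Phillips, P. C. B. (2008). Unit root model selection. \emph{Journal of the Japan Statistical Society} 38, 65--74.

Phillips, P. C. B. and J. H. Lee (2015). Limit theory for VARs with mixed roots near unity. \emph{Econometric Reviews} 34, 1035--1056.

Phillips, P. C. B. and T. Magdalinos (2007). Limit theory for moderate deviations from a unit root. \emph{Journal of Econometrics} 136, 115--130.

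Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{Journal of Theoretical Probability} 23, 565--575.

Tao, Y. and J. Yu (2017). Model selection for explosive models. arXiv:1703.02720.

Voln\'y, D. (1990). On limit theorems and category for dynamical systems. \emph{Yokohama Mathematical Journal} 38, 29--35.

}

\end{document}
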